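\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\CE}{\mathcal{CE}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\dist}{\mathrm{d}}

\title{The Minimax Error of Tracking Equilibria\\ under Dynamic Benchmark Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study $N$ players who observe only their own payoffs in a general-sum game that changes at most $V$ times in $T$ periods. Crippa, Gur and Light showed that suitable dynamic benchmark consistent policies track the coarse correlated equilibria with sub-linear error when $V=o(T)$, provided that a condition number $\kappa$ of the stage games stays bounded. Their argument gives an error of order $\kappa\sqrt{VT\log(2T/V)}$. We determine the minimax error up to factors that depend only on the action sets. With two players it is $\Theta(\sqrt{VT})$, with no assumption on the stage games, and even Nash equilibria can be tracked at this rate. With three or more players it is $\Theta(\min\{T,\sqrt{VT}+V\log\kappa\})$, so tracking is possible exactly when $V\log\kappa=o(T)$. The same rates hold for correlated equilibria. Whenever the rate is sub-linear, it is attained by policies that remain dynamic benchmark consistent against arbitrary opponents.
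\end{abstract}

\section{Introduction}

\subsection{Motivation}

Pricing and bidding algorithms compete in markets whose conditions shift, and each algorithm usually sees little more than its own revenue. A platform that supplies such algorithms has two concerns. Each algorithm should protect its user whatever the competitors do. When all participants adopt the algorithms, their joint behavior should also stay near an equilibrium of the current market.

Crippa, Gur and Light \cite{CGL} formalize the first concern as \emph{dynamic benchmark consistency}. They measure the second by a \emph{tracking error}, the time-weighted distance from the distribution of play to the current equilibrium set. Their main result \cite[Theorem 4]{CGL} states that the tracking error relative to coarse correlated equilibria is $o(T)$ under three hypotheses. The game changes $o(T)$ times. Each player's regrets on the stationary intervals, truncated at zero, sum to $o(T)$. Finally, the stage games come from a fixed finite set or, more generally, have uniformly bounded condition numbers.

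The last hypothesis excludes most continuously parametrized families of games, because the condition number can blow up near a tie. This raises two questions. Is the hypothesis needed? And what is the smallest tracking error that can be guaranteed? We answer both, for any number of players and any finite action sets.

\subsection{Limitation of regret guarantees in ill-conditioned games}

Regret measures an incentive to deviate, whereas the tracking error measures a distance. The condition number converts the first into the second, and it can be arbitrarily large \cite[Example 2]{CGL}. Standard policies do suffer from this.

\begin{example}[A near tie]\label{ex:tie}
There are two sellers with two prices each, and the game never changes. Seller 1 earns $0$ at the low price and $1/T$ at the high price. Seller 2 always earns $0$. In every coarse correlated equilibrium, seller 1 charges the high price. Every policy has regret at most $1$.

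Suppose that seller 1 runs Exp3S \cite{Auer}, with any tuning. The ratio of the high-price weight to the low-price weight grows by a factor of at most $e^{1/T}$ per period, so it never exceeds $e$. She therefore charges the low price with probability at least $1/(1+e)$ in every period. The tracking error is linear in $T$.
\end{example}

Thus the conclusion of \cite[Theorem 4]{CGL} cannot be extended to ill-conditioned games for \emph{all} low-regret policies. We ask instead what well-designed consistent policies can achieve.

\subsection{Main contributions}

Let $V\ge1$ bound the number of changes and $\kappa\ge 2$ bound the condition numbers. Our main result, Theorem~\ref{thm:main}, compares with \cite{CGL} as follows.

\begin{center}
\begin{tabular}{lll}
\hline
 & Tracking error & Sub-linear\\
\hline
\cite{CGL}, with Exp3S & $O\big(\kappa\sqrt{VT\log(2T/V)}\big)$ & if $\kappa^2V\log(2T/V)=o(T)$\\
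This paper, $N=2$ & $\Theta\big(\sqrt{VT}\big)$ & if and only if $V=o(T)$\\
This paper, $N\ge3$ & $\Theta\big(\min\{T,\sqrt{VT}+V\log\kappa\}\big)$ & if and only if $V\log\kappa=o(T)$\\
\hline
\end{tabular}
\end{center}

\textbf{Equilibrium analysis.} For two players we remove the hypothesis on the stage games. For more players we replace the multiplicative factor $\kappa$ by an additive cost of $\log\kappa$ per change. Condition numbers as large as $2^{\sqrt{T/V}}$ then leave the rate unaffected. The policies use only bandit feedback and private randomness. They satisfy the regret hypothesis of \cite{CGL}, and indeed its stronger internal version.

\textbf{Lower bounds.} Both terms are necessary. The term $V\log\kappa$ is needed already with three players and two actions each. It persists if the players know their own payoffs and the change times, observe all actions, and share randomness. In particular, with three players no policies can track all games, even if the game never changes.

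\textbf{Welfare analysis.} Up to an additive loss of the same order as the tracking error, welfare is at least that of the worst equilibria of the stage games. With two players the comparison can be made with the worst Nash equilibria.

\section{Literature Review}

\textbf{Single-agent learning.} Bandit regret against switching benchmarks goes back to \cite{Auer}; recent advances include \cite{QW,Zhang}. A lower bound of order $\sqrt{VT}$ for noiseless switching bandits is due to Wei, Hong and Lu \cite{WHL}. Part (i) of our Theorem~\ref{thm:lower} is a version of that bound, included for completeness.

\textbf{Learning in games.} The closest work is \cite{CGL}, whose model and error measure we adopt. Anagnostides et al.\ \cite{APFS} and Jiang et al.\ \cite{Jiang} bound incentives to deviate in time-varying games. For a fixed game with full feedback, constant regret is now known \cite{ALM,LFO}. Turning such bounds into distances again costs a factor $\kappa$. Duvocelle et al.\ \cite{Duv} bound distances directly, under strong monotonicity. We know of no earlier bound on the tracking error in general-sum games that avoids a polynomial dependence on $\kappa$.

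\textbf{Communication and equilibrium.} The link between learning and communication is developed in \cite{CS,HM}. Payoff-based procedures are studied in \cite{FY,Bab}, and signalling through payoffs is a known device in multi-player bandits \cite{BP}. Here the signals must survive unannounced changes of the game, including changes in who can hear whom. Etessami and Yannakakis \cite{EY} distinguish being almost an equilibrium from being near one, and show that the latter is computationally hard for three-player Nash equilibria. Our obstruction is informational and applies even to coarse correlated equilibria. Its proof draws on two earlier ideas: the collapse of coarse correlated equilibria in zero-sum polymatrix games \cite{CCDP}, and Fourier bounds on the discrepancy of point--halfplane problems \cite{HHL,ACHS}. We prove the three-party estimate that we need.

\section{Model}

\subsection{Primitives and notations}

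There are $N\ge2$ players. Player $i$ has actions $A^i=\{1,\dots,K^i\}$ with $K^i\ge2$, and $A=\prod_iA^i$. A stage game $\Gamma=(u^i)_i$ consists of payoff functions $u^i:A\to[-1,1]$. A sequence $\G=(\Gamma_1,\dots,\Gamma_T)$ is fixed before play. A \emph{change} is an index $t$ with $\Gamma_t\neq\Gamma_{t+1}$, and a \emph{batch} is a maximal interval on which the game is constant.

In period $t$ the players simultaneously choose a profile $a_t$, and player $i$ observes only $u^i_t(a_t)$. Her policy is a Borel function of her past actions, her past payoffs and a private random seed. By Kuhn's theorem this is equivalent to the behavioral form used in \cite{CGL}.

We write $\mu_t\in\Delta(A)$ for the law of $a_t$, and $\dist$ for the $\ell_1$ distance. Other $\ell_p$ distances change only the constants. Logarithms are in base $2$. The letters $c,c',c_1,\kappa_0$ denote positive constants that depend only on $(K^1,\dots,K^N)$, and $c$ may change from line to line.

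\subsection{Dynamic benchmark consistency}

For $x,y\in A^i$, let $r^i_t(x,y)=\mathbf 1(a^i_t=x)\big(u^i_t(y,a_t^{-i})-u^i_t(a_t)\big)$.

\begin{definition}[Internal dynamic benchmark consistency \cite{CGL}]\label{def:idb}
Let $C=(C_T)$. A policy of player $i$, specified for each horizon, is IDB($C$)-consistent if there is a function $g(T)=o(T)$ such that
\[
\sum_{I\in\mathcal I}\ \max_{x,y\in A^i}\ \E\sum_{t\in I}r^i_t(x,y)\le g(T)
\]
for every partition $\mathcal I$ of the horizon into at most $C_T+1$ intervals, every sequence of payoff functions, and all adaptive, possibly correlated, strategies of the others.
\end{definition}

Each maximum is non-negative, and the regret against a fixed action $y$ is obtained by summing $r^i_t(x,y)$ over $x$. So such a policy has regret at most $K^ig(T)$ against any action sequence with at most $C_T$ switches, which is dynamic benchmark consistency. For the same reason, it satisfies the truncated-regret hypothesis of \cite[Theorem 4]{CGL} whenever the game changes at most $C_T$ times.

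\subsection{Equilibria and tracking error}

For $q\in\Delta(A)$ let
\[
\gap_{\CE}(\Gamma,q)=\max_i\ \max_{\phi:A^i\to A^i}\ \E_{a\sim q}\big[u^i(\phi(a^i),a^{-i})-u^i(a)\big].
\]
Define $\gap_{\Hs}$ in the same way, with $\phi$ restricted to the constant maps and the identity. The zero sets of these functions are the correlated equilibria $\CE(\Gamma)$ and the coarse correlated equilibria $\Hs(\Gamma)\supseteq\CE(\Gamma)$.

For $\Eq\in\{\Hs,\CE\}$, the \emph{condition number} $\kappa_\Eq(\Gamma)$ is the least $\kappa\ge0$ such that
\[
\dist(q,\Eq(\Gamma))\le\kappa\,\gap_\Eq(\Gamma,q)\qquad\text{for all }q\in\Delta(A).
\]
It is finite by Hoffman's bound \cite{Hoffman}. The constant $\mathrm{const}(\Gamma)$ of \cite[Lemma 1]{CGL} is an upper bound on $\kappa_\Hs(\Gamma)$.

\begin{definition}[Tracking error \cite{CGL} and its minimax value]
Write $\Gamma_I$ for the game on batch $I$. For a profile of policies $\pi$, let
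\[
\err(\G,\pi,\Eq)=\sum_{\text{batches }I}|I|\;\dist\Big(\frac1{|I|}\sum_{t\in I}\mu_t,\ \Eq(\Gamma_I)\Big).
\]
For an integer $1\le V\le T$ and $\kappa\in[2,\infty]$, let $\err^*_\Eq(T,V,\kappa)=\inf_\pi\sup_\G\err(\G,\pi,\Eq)$. The supremum is over sequences with at most $V$ changes and $\kappa_\Eq(\Gamma_t)\le\kappa$ for all $t$.
\end{definition}

\subsection{Discussion}

\textbf{Information.} Like the policies in \cite{CGL}, ours are tuned with $T$ and a bound $V$ on the number of changes. For $N\ge3$ they also take a parameter $\kappa$. Unlike Exp3S, they use the list of action sets and the player's own index, as algorithms supplied by a platform could. They have no other information on payoffs, and no means of communication other than play.

\textbf{Exact payoffs.} We work in the base model of \cite{CGL}, where a player observes her payoff without noise. Our upper bounds rely on this, and we make no claim about the random-payoff extension discussed there.

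\section{Characterizing the minimax tracking error}

\subsection{Two-player games}

With two players the condition number plays no role.

\begin{theorem}[Tracking arbitrary two-player games]\label{thm:two}
Let $N=2$. One can assign a Nash equilibrium $q_\Gamma$ to every game $\Gamma$ so that the following holds. For all $1\le V\le T$ there is a profile $\pi$ such that every sequence $\G$ with at most $V$ changes satisfies
\[
\err(\G,\pi,\Hs)\le\err(\G,\pi,\CE)\le\sum_{t=1}^T\|\mu_t-q_{\Gamma_t}\|_1\le c\sqrt{VT}.
\]
If $V=V_T=o(T)$, the policies are IDB($(V_T)$)-consistent.
\end{theorem}

\noindent\textbf{Main ideas of the proof.} Time is cut into blocks of length about $\sqrt{T/V}$. Each block opens with a sweep through $A$, which shows each player her payoff table. If one player's payoff does not depend on the other, she takes a best action and the other best replies.

Otherwise the two can exchange bits through their payoffs. Once the supports of an equilibrium are fixed, the constraints on one player's mixture involve only the other player's table, as in support enumeration \cite{vS}. So the players agree on supports, and each one draws and announces her \emph{opponent's} action. This samples an exact equilibrium in a bounded number of periods, and the sample is played for the rest of the block. The openings cost $O(\sqrt{VT})$ in total, and so do the blocks hit by a change. The proof is in Appendix~\ref{app:upper}. \hfill$\blacksquare$

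\subsection{Games with three or more players}

With more players the condition number matters, but only through its logarithm.

\begin{theorem}[Logarithmic cost of conditioning]\label{thm:many}
Let $N\ge3$, $1\le V\le T$ and $2\le\kappa<\infty$. There is a profile $\pi$ such that, for each $\Eq\in\{\Hs,\CE\}$, every sequence $\G$ with at most $V$ changes and $\max_t\kappa_\Eq(\Gamma_t)\le\kappa$ satisfies
\[
\err(\G,\pi,\Eq)\le\sum_{t=1}^T\dist(\mu_t,\Eq(\Gamma_t))\le c\big(\sqrt{VT}+V\log\kappa\big).
\]
If $V=V_T$ and $\kappa=\kappa_T$ satisfy $V_T\log\kappa_T=o(T)$, the policies are IDB($(V_T)$)-consistent.
\end{theorem}

\noindent\textbf{Main ideas of the proof.} It suffices to solve the game with payoffs rounded to $O(\log(\kappa T/V))$ bits. There are three obstacles to sending these bits only $O(V)$ times.

First, influence may be one-sided, so a player may be unable to ask for data. We let the players choose in groups. Given the actions already chosen, the members of a group can all reach one another, and nobody else affects them. Long messages are needed only inside a group.

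Second, an unnoticed change can corrupt a message or make it obsolete. An error-correcting code ensures that a forgery takes many changes. A random tag, of which one bit is rebroadcast per block, exposes obsolete data after $O(1)$ blocks on average.

Third, the opponents may ignore the protocol. Each player estimates her regret from rare random probes and falls back on a no-regret algorithm if the estimate is large. The proof is in Appendix~\ref{app:upper}. \hfill$\blacksquare$

\medskip
The next result shows that neither term can be improved. Since $\CE\subseteq\Hs$, it applies to correlated equilibria as well.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $1\le V\le T$ and let $\pi$ be any profile.
\begin{enumerate}
\item[(i)] There is a sequence with at most $V$ changes and $\kappa_\Hs,\kappa_\CE\le2$ throughout, for which $\err(\G,\pi,\Hs)\ge c\sqrt{VT}$.
\item[(ii)] Let $N\ge3$ and $\kappa_0\le\kappa<\infty$. There is a sequence with at most $V-1$ changes and $\kappa_\Hs,\kappa_\CE\le\kappa$ throughout, for which $\err(\G,\pi,\Hs)\ge c\min\{T,V\log\kappa\}$. This holds even if the players know their own payoff functions and the change times, observe all past actions, and share a random seed.
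\end{enumerate}
\end{theorem}

\noindent\textbf{Main ideas of the proof.} For (ii), each of three players holds an affine map of the real line, which describes when she is indifferent. One map is the composition of the other two, shifted by $\pm\delta$. The game has a unique coarse correlated equilibrium and condition numbers $O(1/\delta)$. In that equilibrium, player 1's action reveals the sign of the shift. A Fourier estimate shows that the sign affects the probability of any given history by only $O(\sqrt\delta)$. Since there are $|A|^n$ histories of length $n$, learning the sign takes $\Omega(\log(1/\delta))$ periods after each change. The proof is in Appendix~\ref{app:lower}. \hfill$\blacksquare$

\subsection{The minimax rate}

Define $\Psi=\sqrt{VT}$ if $N=2$, and $\Psi=\min\{T,\sqrt{VT}+V\log\kappa\}$ if $N\ge3$.

\begin{theorem}[Minimax tracking error]\label{thm:main}
For $\Eq\in\{\Hs,\CE\}$, $1\le V\le T$ and $\kappa\in[2,\infty]$,
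\[
c\,\Psi\le\err^*_\Eq(T,V,\kappa)\le c'\,\Psi .
\]
Hence the minimax error is $o(T)$ if and only if $V_T=o(T)$ when $N=2$, and if and only if $V_T\log\kappa_T=o(T)$ when $N\ge3$. In these cases the upper bound is attained by IDB($(V_T)$)-consistent policies.
\end{theorem}

\begin{proof}
The upper bound and consistency follow from Theorems~\ref{thm:two} and~\ref{thm:many} and the trivial bound $\err\le2T$. If $N=2$ or $\kappa<\kappa_0$, then $\Psi\le c\sqrt{VT}$ and Theorem~\ref{thm:lower}(i) gives the lower bound. Otherwise $\Psi\le\sqrt{VT}+\min\{T,V\log\kappa\}$, and we use both parts of Theorem~\ref{thm:lower}. When $\kappa=\infty$, part (ii) is applied with $\max\{\kappa_0,2^T\}$ in place of $\kappa$.
\end{proof}

Under the hypotheses of \cite{CGL} the players need not know $\kappa$. Run the policies of Theorem~\ref{thm:many} with the parameter $2^{\sqrt{T/V}}$. If $V=o(T)$, this eventually exceeds the condition numbers in any fixed finite set of games. The error is then at most $c\sqrt{VT}$, with $c$ independent of that set.

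The tracking error is defined through expected frequencies. If realized frequencies are used instead, our policies have expected error at most $c(\Psi+V^{1/4}T^{3/4})$; see Appendix~\ref{app:finish}. The lower bounds carry over by convexity. The two thresholds are therefore the same for realized play.

\subsection{Revisiting Example~\ref{ex:tie}}

In Example~\ref{ex:tie} both condition numbers equal $2T$, and Exp3S has linear tracking error. Theorem~\ref{thm:two} gives $O(\sqrt T)$. So does Theorem~\ref{thm:many} if further sellers with zero payoffs are added. That particular tie could also be removed by rescaling seller 1's payoffs. The ties behind Theorem~\ref{thm:lower}(ii) cannot be removed in this way, since they are relations among three payoff tables that no single player can see.

\section{Social efficiency of outcomes}

Our bounds hold period by period, so they apply to arbitrary welfare functions. This gives a quantitative counterpart of \cite[Corollary 2]{CGL} that needs no finite set of games.

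\begin{corollary}[Welfare guarantee]
In the setting of Theorem~\ref{thm:two} or~\ref{thm:many}, all functions $W_t:A\to[0,1]$ satisfy
\[
\sum_{t=1}^T\E\,W_t(a_t)\ \ge\ \sum_{t=1}^T\ \min_{q\in\Eq(\Gamma_t)}\E_{a\sim q}W_t(a)-c\,\Psi .
\]
For $N=2$, the set $\Eq(\Gamma_t)$ may be replaced by the set of Nash equilibria.
\end{corollary}

\begin{proof}
We have $\E\,W_t(a_t)\ge\E_{a\sim q}W_t(a)-\|\mu_t-q\|_1$ for every $q$. Take $q$ to be an equilibrium nearest to $\mu_t$, and sum over $t$.
\end{proof}

\section{Concluding remarks}

\textbf{Summary and implications.} The assumption of well-conditioned stage games can be dropped for two players. For three or more it cannot be dropped, but its exact price is of order $\log\kappa$ periods per change. Requiring dynamic benchmark consistency does not affect either rate.

\textbf{Future research directions.} Our policies coordinate explicitly, and our constants grow quickly with the action sets. It would be useful to find simpler dynamics with the same guarantees, and to determine the right dependence on $N$ and $K^i$. We also leave open whether the rates can be attained without a known bound on the number of changes.

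\appendix

\section{Proofs of Theorems~\ref{thm:two} and~\ref{thm:many}}\label{app:upper}

One construction proves both theorems. For $N=2$ we run it with $\kappa=2$. Set
\[
\ell=\big\lceil\sqrt{T/V}\big\rceil,\qquad b=\lceil\log(\kappa\ell)\rceil,\qquad m=\lceil|A|b/\ell\rceil,\qquad \rho=\frac{\sqrt{VT}+V\log\kappa}{T}.
\]
We may assume $\rho\le1$, since otherwise the error bounds are trivial. We will use
\begin{equation}\label{eq:par}
T/\ell\le\sqrt{VT}\le V\ell\le2\sqrt{VT},\qquad 1/\ell\le\rho,\qquad V\ell m\le c\rho T .
\end{equation}

We rely on three known facts.
\begin{enumerate}
\item[(F1)] There is a map $\mathrm{Enc}:\{0,1\}^{2\ell}\to\{0,1\}^{16\ell}$ whose values at distinct arguments differ in at least $4\ell$ positions. This is the Gilbert--Varshamov bound \cite{MS}: a Hamming ball of radius $4\ell$ has at most $2^{13\ell}$ points, so codewords can be chosen greedily.
\item[(F2)] Martingale differences $d_t$ satisfy the Burkholder--Rosenthal inequality \cite{Burk}:
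\[
\Big\|\sum_td_t\Big\|_{L^8}\le c\,\Big\|\sum_t\E[d_t^2\mid\text{past}]\Big\|_{L^4}^{1/2}+c\,\Big(\sum_t\E\,d_t^8\Big)^{1/8}.
\]
\item[(F3)] There are a function $g_0(n)=o(n)$ and, for each $n$, a bandit policy with $\max_{x,y}\E\sum_{t\le n}r^i_t(x,y)\le g_0(n)$ for all payoff sequences and all opponents \cite{BM}.
\end{enumerate}

\subsection{Selecting an equilibrium}

Fix a game $\Gamma$. Let $R$ be a set of players and $z$ a profile of actions for the players outside $R$. The graph $G(R,z)$ has vertex set $R$. It has an arc $j\to i$, for $j\ne i$, if $u^i(\cdot,z)$ takes different values at two profiles that differ only in coordinate $j$.

Write $G$ for the graph in which $R$ contains all players. Every $G(R,z)$ is a subgraph of $G$. The \emph{ancestors} of $i$ are $i$ herself and the players with a path to $i$ in $G$.

A \emph{group} is a strongly connected component $S$ of $G(R,z)$ that no arc enters. For $i\in S$, the function $u^i(\cdot,z)$ depends only on the actions of $S$. This defines a game $\Gamma[S,z]$ among the members of $S$. To \emph{round} a payoff, divide $[-1,1]$ into $2^b$ equal intervals and replace the payoff by the midpoint of its interval. The error is at most $2^{-b}$.

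The \emph{selection rule} draws a profile in rounds, starting with all players in $R$. In each round, every group $S$ of the current graph chooses its actions as follows.
\begin{itemize}
\item If $|S|=1$, the member takes her first optimal action in $\Gamma[S,z]$.
\item If $S=\{i,j\}$, consider pairs $(X,Y)$ of non-empty sets $X\subseteq A^i$ and $Y\subseteq A^j$. Player $i$ lists the pairs for which some $y\in\Delta(Y)$ makes every action in $X$ a best reply for her. Player $j$ lists the pairs for which some $x\in\Delta(X)$ makes every action in $Y$ a best reply for her. The supports of any Nash equilibrium appear on both lists. For the first common pair, each player takes her lexicographically smallest witness. Then $i$ draws $a^j\sim y$ and, independently, $j$ draws $a^i\sim x$. By construction, $(x,y)$ is a Nash equilibrium of $\Gamma[S,z]$.
\item If $|S|\ge3$, the member with the smallest index is the \emph{leader}. She draws $a^S$ from the lexicographically smallest correlated equilibrium of the rounded version of $\Gamma[S,z]$.
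\end{itemize}
The members of these groups then leave $R$, and their actions are appended to $z$. Every non-empty graph has a group, so $N$ rounds suffice. Each player draws at most once, using a private uniform random number. Let $q_\Gamma$ be the law of the final profile.

\begin{lemma}\label{lem:select}
We have $\gap_\CE(\Gamma,q_\Gamma)\le2^{1-b}\le2/(\kappa\ell)$. If $N=2$, then $q_\Gamma$ is a Nash equilibrium that does not depend on $b$.
\end{lemma}

\begin{proof}
Fix $i$ and $\phi$. Condition on all draws before the round in which $i$ belongs to a group $S$, and let $z$ be the profile chosen by then. The final profile extends $z$, so the gain from $\phi$ depends only on $a^S$. The conditional law of $a^S$ is a correlated equilibrium of a game within $2^{-b}$ of $\Gamma[S,z]$. The conditional expected gain is thus at most $2^{1-b}$.

If $N=2$, nothing is rounded, so the gap is zero. Either the two players form one group, or the profile is deterministic. In both cases $q_\Gamma$ is a product distribution, and hence a Nash equilibrium.
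\end{proof}

\subsection{Signalling through payoffs}

Signals are sent in \emph{frames}, whose length $F$ depends only on the action sets. Throughout a frame each player is either \emph{idle}, repeating one action, or \emph{active}. Frames are built from passes.

In a \emph{pass}, every active player sends one bit. The pass devotes three consecutive periods to each triple $(j,a,y)$, in a fixed order, where $j$ is a player, $a\in A$ and $y\in A^j$. In these periods every active $i\ne j$ plays $a^i$. If $j$ is active, she plays $a^j,y,a^j$ to send $0$, and $a^j,y,y$ to send $1$.

An active player $i\neq j$ looks for the first triple of $j$ in which her own first two payoffs differ. If there is one, she reads $0$ from $j$ when the third payoff equals the first, and $1$ otherwise. If there is none, she reads nothing from $j$.

A frame consists of $N-1$ relay stages. Each active player keeps an array with one slot per player. Initially her own slot holds her \emph{packet}, a string of fixed length depending only on the action sets, and the other slots are empty. In each stage she sends her array, using one pass per bit. She then fills her empty slots from the arrays that she has read in full.

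A frame is \emph{undisturbed} if the game is constant during it and everyone plays as just described.

\begin{lemma}\label{lem:frame}
In an undisturbed frame the following hold.
\begin{enumerate}
\item[(a)] If an active player $i$ ends with a packet in slot $j$, then $j$ is an active ancestor of $i$ and the packet is $j$'s.
\item[(b)] Suppose that the players outside $R$ are idle at $z$, that all members of $S\subseteq R$ are active, and that no arc of $G(R,z)$ enters $S$. Then each $i\in S$ receives the packet of every $j$ that has a path to $i$ in $G(R,z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
During a triple of $j$, all other players keep their actions fixed. So if $i$'s first two payoffs differ, then $j$ is active, $j\to i$ is an arc of $G$, and the bit is read correctly. Induction on the stages gives (a).

In (b), the payoffs of members of $S$ do not depend on the actions of $R\setminus S$. Each arc $j\to i$ inside $S$ is therefore witnessed by some triple of $j$, and $i$ reads from $j$ in every pass. A shortest path to $i$ stays in $S$ and has at most $N-1$ arcs.
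\end{proof}

\subsection{The base protocol}

A \emph{block} consists of a header of $h=|A|+(2N+1)F$ periods and a body of $16\ell$ frames. Its length $L$ satisfies $\ell\le L\le c\ell$. An \emph{epoch} consists of $\ell$ blocks. Let $p(k)\in\{1,\dots,\ell\}$ be the position of block $k$ in its epoch.

Fix distinct elements $\xi_1,\dots,\xi_\ell$ of the field with $2^\ell$ elements. A rounded payoff table has $|A|b\le m\ell$ bits. As in a Reed--Solomon code \cite{MS}, we view it as a polynomial of degree less than $m$ over this field. Any $m$ values of the polynomial determine the table.

Players store \emph{records} from other players. A record consists of a position, an $\ell$-bit tag and a field element. All records are deleted when an epoch begins. Block $k$ runs as follows, with everyone active in all header frames.

\begin{enumerate}
\item \textbf{Sweep.} The players go through $A$ in a fixed order, and player $j$ writes down her payoffs as a table $U^j_k$. If $p(k)=1$ or $U^j_k\ne U^j_{k-1}$, she starts a new \emph{version} and draws a fresh uniform \emph{tag} in $\{0,1\}^\ell$.

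\item \textbf{Check} (one frame). Player $j$ sends her \emph{pattern} $\{(a,a'):U^j_k(a)=U^j_k(a')\}$ and bit $p(k)$ of her current tag. Player $i$ keeps a record from $j$ if she receives this bit and it equals bit $p(k)$ of the record's tag. Otherwise she deletes the record.

\item \textbf{Selection} ($N$ rounds of two frames). The players carry out the selection rule with fresh random numbers. They identify the groups from the patterns and the earlier announcements. Groups of two exchange their lists in the first frame. All choices are announced in the second.

A leader who holds at least $m$ records from every other member of her group interpolates each member's rounded table from the latest $m$. She restricts the tables to the group by fixing the outside coordinates at the announced actions that she has heard, and at $1$ elsewhere. A leader with too few records announces the profile $(1,\dots,1)$ for her group, together with a \emph{request}.

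\item \textbf{Body.} A player whose group made no request is idle at her selected action. A player whose group made a request is active. She sends $\mathrm{Enc}(\tau,f(\xi_{p(k)}))$, one bit per frame, where $\tau$ is her current tag and $f$ is the polynomial of her rounded current table.

At the end, each active player $i$ has a word in $\{0,1,\bot\}^{16\ell}$ from each $j\ne i$, where $\bot$ marks an empty slot. If this word differs from a codeword in fewer than $2\ell$ positions, she stores $p(k)$ and the decoded message as a record from $j$.

\item \textbf{Probes.} In every body period, independently with probability $1/L$, each player \emph{probes}. That is, she replaces her prescribed action by a uniformly random one.
\end{enumerate}
If corrupted data leave an instruction undefined, the player uses a fixed default and keeps to the timetable.

Call a block \emph{clean} if it is complete and the game is constant on it. We check that Step 3 is carried out as intended in a clean block. The sweep yields the true tables. By Lemma~\ref{lem:frame}, in each header frame player $i$ receives exactly the packets of her set of ancestors $B$. The payoffs of members of $B$ depend only on actions in $B$.

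Suppose inductively that $i$ knows which members of $B$ have left $R$, and their actions. The patterns then give her all arcs of $G(R,z)$ that enter members of $B$. Every group that meets $B$ lies in $B$, so she identifies these groups and hears their announcements. This continues the induction. She also knows every coordinate of $z$ on which her own group's payoffs depend.

Suppose that all players follow the base protocol. For a clean block $k$, let $\tilde a_k$ be the output of the selection rule for the true game, using the players' random numbers for that block. These profiles are independent, and $\tilde a_k$ has law $q_\Gamma$ for the game $\Gamma$ of block $k$. Let $D$ count the periods $t$ that lie in a non-clean block, or lie in a clean block $k$ and have $a_t\ne\tilde a_k$.

\begin{proposition}\label{prop:D}
For every sequence with at most $V$ changes, $\|D\|_{L^2}\le c\rho T$.
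\end{proposition}

\begin{proof}
There are at most $T/\ell^2+1\le2V$ epochs and at most $V+1$ non-clean blocks. The headers occupy at most $h\lceil T/L\rceil\le cV\ell$ periods. The number of probes is binomial with mean at most $NT/L$, so its $L^2$ norm is at most $cV\ell$.

\medskip\noindent\textbf{Part I: Forged records.} Call a block \emph{overloaded} if it contains at least $\ell$ changes or at least $\ell$ probes. Call an epoch \emph{regular} if it has no overloaded block. At most $V/\ell$ blocks are overloaded by changes. A given block is overloaded by probes with probability at most $\binom{NL}{\ell}L^{-\ell}\le N^\ell/\ell!$. By Minkowski's inequality, the number of irregular epochs has $L^2$ norm at most
\[
V/\ell+\lceil T/L\rceil\,(N^\ell/\ell!)^{1/2}\le cV/\ell ,
\]
because $\ell^2(N^\ell/\ell!)^{1/2}$ is bounded in $\ell$. The total length of these epochs thus has $L^2$ norm at most $cV\ell$.

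In a regular epoch every record is authentic: its sender sent exactly that message in that block. Indeed, fewer than $2\ell$ frames of any body are disturbed. If $j$ is idle, Lemma~\ref{lem:frame}(a) shows that the word received from $j$ has more than $14\ell$ entries $\bot$, so nothing is stored. Suppose that $j$ sends a codeword $\omega$ and that $\omega'$ is decoded. Wherever they differ, either the received word differs from $\omega'$ or a wrong bit was received. Each happens in fewer than $2\ell$ positions, so $\omega=\omega'$ by (F1).

\medskip\noindent\textbf{Part II: Requests.} The batches and epochs cut the horizon into at most $3V$ intervals. Call the clean blocks in one such interval a \emph{stretch}. We claim that a stretch in a regular epoch has at most $N^2m$ blocks with a request.

In such a block, take the earliest round with a request. Let $(R,z)$ be the state in that round and $S$ a requesting group. Its leader $i$ holds fewer than $m$ records from some other member $j$. In the body, the members of $S$ are active. The players outside $R$ made no request, so they are idle at $z$. By Lemma~\ref{lem:frame}(b), $i$ receives $j$'s bit in every undisturbed frame, and hence stores a new record from $j$.

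This record survives the rest of the stretch, because $j$'s version stays the same and $i$ hears $j$ at every check. So each ordered pair $(i,j)$ arises at most $m$ times in the stretch, which proves the claim. In total these blocks occupy at most $3VN^2mL\le cV\ell m$ periods.

\medskip\noindent\textbf{Part III: Obsolete records.} A record is \emph{obsolete} if its sender has started a new version since sending it. Sweeps involve no randomness, so the versions are determined by $\G$. If $U^j_k\ne U^j_{k-1}$, there is a change between the start of sweep $k-1$ and the end of sweep $k$. Each change lies in at most two such intervals. Counting also the starts of epochs, each player has at most $4V$ versions.

Fix a version $v$ of player $j$. Let $k_1<k_2<\cdots$ be the clean blocks of its epoch that come after $v$ has ended. Let $X_v$ be the largest $s\ge0$ such that, for all $r\le s$, the tag of $v$ and $j$'s tag in block $k_r$ agree in bit $p(k_r)$. The tags are independent and the positions are distinct. Hence $\Prob(X_v\ge s)\le2^{-s}$ and $\|X_v\|_{L^2}\le\sqrt3$.

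An authentic record of version $v$ that is still held after the check in block $k_s$ has passed the checks in $k_1,\dots,k_s$. By Lemma~\ref{lem:frame}(a), this forces $X_v\ge s$. So at most $\sum_vX_v$ clean blocks of regular epochs have an obsolete record left after the check. Their total length has $L^2$ norm at most $cV\ell$.

\medskip\noindent\textbf{Part IV: Conclusion.} Every remaining block is clean and has no request. After its check, all records are authentic and current. Every leader therefore interpolates the true rounded tables, and the selected profile is $\tilde a_k$. It is played in every body period without a probe. Adding the contributions gives $\|D\|_{L^2}\le cV\ell m\le c\rho T$, by \eqref{eq:par}.
\end{proof}

\subsection{The safeguard}

Falling back on a robust algorithm when a test fails is a standard device; see \cite{SALS} and the trigger policies of \cite{CGL}. Here the test must use bandit feedback, and in self-play it must fail with probability $O(\rho)$.

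Divide the horizon into \emph{windows} of $w=\lceil\sqrt\ell\rceil$ blocks, that is, of $\Lambda=wL$ periods. Sums over windows $J$ below run over complete windows. Fix player $i$. In a body period $t$, let $\bar a^i_t$ be her prescribed action, and set
\[
\hat u_t(y)=K^iL\,\mathbf 1(i\text{ probes at }t,\ a^i_t=y)\,u^i_t(a_t),\qquad
\hat r_t(x,y)=\mathbf 1(\bar a^i_t=x)\big(\hat u_t(y)-\hat u_t(x)\big).
\]
In header periods set $\hat r_t=0$. For a window $J$ define
\[
Q_J=\max_{x,y}\sum_{t\in J}r^i_t(x,y),\qquad \hat Q_J=\max_{x,y}\sum_{t\in J}\hat r_t(x,y).
\]
Both are non-negative, and player $i$ can compute $\hat Q_J$.

\medskip\noindent\textbf{The policy $\pi^i$.} Let $\theta=\rho^{1/8}$. Player $i$ follows the base protocol until the end of the first window at which the running sum of the $\hat Q_J$ exceeds $\theta T$. She then \emph{switches}: in each later window she runs a fresh copy of the policy in (F3) with $n=\Lambda$.

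\begin{lemma}\label{lem:Z}
Let $Z=\sum_J|Q_J-\hat Q_J|$, summed over the windows in which $i$ follows the base protocol. For all payoff sequences and opponents, and with or without the switching rule, $\|Z\|_{L^8}\le cT\ell^{-1/4}$.
\end{lemma}

\begin{proof}
Whether $i$ follows the base protocol in a window is decided at its start. Fix such a window and a pair $(x,y)$. In a body period, $\hat u_t(y)$ has mean $u^i_t(y,a^{-i}_t)$ given the past, $\bar a^i_t$ and $a^{-i}_t$. Also $a^i_t\ne\bar a^i_t$ with conditional probability at most $1/L$.

So the conditional mean of $r^i_t(x,y)-\hat r_t(x,y)$ is at most $2/L$ in absolute value in body periods, and at most $2$ in header periods. These means add up to at most $(2h+2)w$ in absolute value. The conditional second and eighth moments are at most $cL$ and $cL^7$. By (F2), the sum of these differences over the window has $L^8$ norm at most
\[
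(2h+2)w+c(\Lambda L)^{1/2}+c(\Lambda L^7)^{1/8}\le cL\sqrt w\le c\Lambda\ell^{-1/4}.
\]
Now sum over the pairs $(x,y)$ and over the at most $T/\Lambda$ windows.
\end{proof}

\begin{lemma}\label{lem:switch}
If all players use $\pi$ and there are at most $V$ changes, the probability that anyone switches is at most $c\rho$.
\end{lemma}

\begin{proof}
Couple the play with the run in which everyone follows the base protocol to the end. The two agree until the first switch. So it suffices to bound $\Prob(\sum_J\hat Q_J>\theta T)$ for each player in the latter run.

For $t$ in a clean block $k$, let $\tilde r_t(x,y)$ be $r^i_t(x,y)$ evaluated at $\tilde a_k$. In other blocks let $\tilde r_t=0$. Then $\tilde r_t$ and $r^i_t$ differ in at most $D$ periods, and by at most $4$.

The sum of $\tilde r_t(x,y)$ over a window consists of at most $w$ independent block terms. Each is bounded by $2L$ in absolute value, and has mean at most $L/\ell$ by Lemma~\ref{lem:select}. By (F2), the centered sum has $L^8$ norm at most $cL\sqrt w$. Let $Y$ be the total of the absolute values of these centered sums over all windows and pairs. Then $\|Y\|_{L^8}\le cT\ell^{-1/4}$ and
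\[
\sum_J\hat Q_J\le4D+(Y+Z+T/\ell).
\]
Apply Markov's inequality to the square of the first term and to the eighth power of the second. By Proposition~\ref{prop:D} and Lemma~\ref{lem:Z},
\[
\Prob\Big(\sum_J\hat Q_J>\theta T\Big)\le c\,\frac{\rho^2}{\theta^2}+c\,\frac{\ell^{-2}}{\theta^8}\le c\rho ,
\]
where the last step uses $1/\ell\le\rho\le1$.
\end{proof}

\subsection{Completing the proofs}\label{app:finish}

\textbf{Tracking.} By the coupling, Proposition~\ref{prop:D} and Lemma~\ref{lem:switch},
\[
\sum_t\|\mu_t-q_{\Gamma_t}\|_1\le2\,\E D+2T\,\Prob(\text{someone switches})\le c\rho T .
\]
No assumption on condition numbers has been used so far. For $N=2$ we have $\rho T\le2\sqrt{VT}$, and $q_\Gamma$ is a Nash equilibrium. For $N\ge3$ and $\kappa_\Eq(\Gamma_t)\le\kappa$, Lemma~\ref{lem:select} and $\gap_\Hs\le\gap_\CE$ give $\dist(q_{\Gamma_t},\Eq(\Gamma_t))\le2/\ell$. These distances add up to at most $2\sqrt{VT}$.

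The distance to a convex set is a convex function, so $\err(\G,\pi,\Eq)\le\sum_t\dist(\mu_t,\Eq(\Gamma_t))$. This proves the error bounds in both theorems.

\medskip\noindent\textbf{Consistency.} Fix any payoff sequence, any opponents, and a partition into at most $V+1$ intervals. Each interval consists of complete windows and at most $2\Lambda$ other periods. The sum in Definition~\ref{def:idb} is therefore at most
\[
4\Lambda(V+1)+\sum_J\max_{x,y}\E\sum_{t\in J}r^i_t(x,y).
\]
Split each expectation according to whether $i$ has switched before $J$. If she has, the conditional expectation given the past is at most $g_0(\Lambda)$, by (F3). If she has not, the inner sum is at most $Q_J$.

Consider the windows in which she follows the base protocol. Their $\hat Q_J$, leaving out the last, add up to at most $\theta T$. The last has $Q_J\le2\Lambda$. So their $Q_J$ add up to at most $\theta T+Z+2\Lambda$. Altogether, the sum in Definition~\ref{def:idb} is at most
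\[
(4V+6)\Lambda+T\Big(\rho^{1/8}+c\ell^{-1/4}+\frac{g_0(\Lambda)}{\Lambda}\Big).
\]
By \eqref{eq:par}, $V\Lambda\le cT\ell^{-1/2}$. Under the hypothesis of either theorem $\rho\to0$, and hence $\ell,\Lambda\to\infty$. The bound is then $o(T)$. This completes the proofs of Theorems~\ref{thm:two} and~\ref{thm:many}. \qed

\medskip\noindent\textbf{Realized frequencies.} Suppose that batch $I$ contains $n_I$ clean blocks. Their profiles $\tilde a_k$ are i.i.d. The vector of their counts is thus within $\sqrt{|A|n_I}$ of $n_Iq_{\Gamma_I}$ in expected $\ell_1$ norm. By the Cauchy--Schwarz inequality, the expected tracking error computed from realized frequencies is at most
\[
c\rho T+L\sum_I\sqrt{|A|n_I}\le c\rho T+c\sqrt{VTL}\le c\big(\rho T+V^{1/4}T^{3/4}\big).
\]

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Say that player 1 makes a \emph{mistake} in period $t$ if her action has probability zero in every element of $\Hs(\Gamma_t)$. A distribution that puts mass $p$ on mistakes is at distance at least $2p$ from $\Hs(\Gamma_t)$. Hence $\err(\G,\pi,\Hs)$ is at least twice the expected number of mistakes. In each part we draw $\G$ at random and bound the average number of mistakes from below.

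\subsection{Part (i)}

In the games $\Gamma^{\pm}$, player 1 earns $0$ from action $1$ and $\pm1$ from every other action. All other players earn $0$. In either game, $\Hs=\CE$ is the set of distributions without mistakes. A distribution with mass $p$ on mistakes has distance $2p$ and both gaps at least $p$. So both condition numbers are at most $2$.

Take $n=\lceil V/2\rceil$ consecutive segments of length $H=\lfloor T/n\rfloor$, and keep the last game in any remaining periods. For each segment draw an independent uniform $\nu\in\{1,\dots,H+1\}$. Use $\Gamma^-$ before the $\nu$-th period of the segment, and $\Gamma^+$ from that period on. There are at most $2n-1\le V$ changes.

Fix a segment, and condition on player 1's seed and on the earlier segments. Let $P$ be the set of periods, among the first $H'=\lceil H/2\rceil$, in which she would avoid action $1$ if $\nu=H+1$. Put $p=|P|$. Whatever $\nu$ is, she behaves in this way until she first observes the payoff $+1$.

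A period $t\in P$ is a mistake if $\nu>t$, which has probability at least $1/2$. The other $H'-p$ periods form at most $p+1$ runs. The $j$-th period of a run is a mistake if $\nu$ is among the first $j$ periods of that run, which has probability $j/(H+1)$. By convexity, the expected number of mistakes in the segment is at least
\[
\frac p2+\frac{(H'-p)^2}{2(p+1)(H+1)}\ge\frac{\sqrt H}{128}.
\]
To see the inequality, use the first term when $p\ge\sqrt H/4$. Otherwise use the second, with $H'-p\ge H/4$ and $p+1\le2\sqrt H$. Summing over the segments gives $n\sqrt H/128\ge c\sqrt{VT}$. \qed

\subsection{A family of three-player near ties}

Let $N\ge3$, $0<\delta\le1/8$ and $\sigma\in\{-1,1\}$. Each player $i\le3$ has a \emph{type} $(\alpha_i,s_i)$, where
\begin{equation}\label{eq:types}
\alpha_1,\alpha_3\in[\tfrac14,\tfrac12],\qquad s_1,s_3\in[-\tfrac18,\tfrac18],\qquad \alpha_2=\alpha_1\alpha_3,\qquad s_2=\alpha_1s_3+s_1-\sigma\delta .
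\end{equation}
For $i\le3$, put $x_i=-1$ if $a^i=1$ and $x_i=1$ otherwise, and put $e_i=\mathbf 1(a^i\ge3)$. For $i\ge4$ put $e_i=\mathbf 1(a^i\ge2)$. Define
\[
g_1(x)=\alpha_1x_2+s_1-x_3,\qquad g_2(x)=x_3-\alpha_2x_1-s_2,\qquad g_3(x)=\alpha_3x_1+s_3-x_2 .
\]
The payoffs are $u^i=(x_ig_i(x)-e_i)/3$ for $i\le3$, and $u^i=-e_i/3$ for $i\ge4$. They lie in $[-1,1]$. Each player's payoff function depends only on her own type.

\begin{lemma}\label{lem:game}
This game has a unique coarse correlated equilibrium, and in it $x_1=\sigma$ with probability one. Both condition numbers are at most $c_1/\delta$.
\end{lemma}

\begin{proof}
Let $x^*=(\sigma,\ \alpha_3\sigma+s_3,\ \alpha_2\sigma+s_2)$. Then
\[
|x^*_2|,|x^*_3|\le\tfrac58,\qquad g_1(x^*)=\sigma\delta,\qquad g_2(x^*)=g_3(x^*)=0 .
\]
So the product distribution $q^*$ with $\E x=x^*$ and all $e_i=0$ is a Nash equilibrium.

Take any $q\in\Delta(A)$, let $\eta=3\,\gap_\Hs(\Gamma,q)$, and take expectations under $q$. For $i\ge4$ we have $\E e_i\le\eta$. A player $i\le3$ can deviate to a mixture of actions $1$ and $2$ with any mean $y\in[-1,1]$. Therefore
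\begin{equation}\label{eq:dev}
\E\big[(y-x_i)g_i(x)+e_i\big]\le\eta .
\end{equation}

Write $v=x-x^*$. Since $\alpha_2=\alpha_1\alpha_3$,
\begin{align*}
\alpha_3v_1g_1(x)+v_2g_2(x)+v_3g_3(x)
&=\alpha_3v_1(\sigma\delta+\alpha_1v_2-v_3)+v_2(v_3-\alpha_2v_1)+v_3(\alpha_3v_1-v_2)\\
&=\alpha_3\sigma\delta v_1=-2\alpha_3\delta\,\mathbf 1(x_1\ne\sigma).
\end{align*}
Take $y=x_i^*$ in \eqref{eq:dev}, and add the three inequalities with weights $\alpha_3,1,1$. This gives
\[
2\alpha_3\delta\,q(x_1\ne\sigma)+\E[\alpha_3e_1+e_2+e_3]\le\tfrac52\eta .
\]
Hence $q(x_1\ne\sigma)\le5\eta/\delta$, and $\E e_i\le10\eta$ for all $i$.

Let $\eta'=\eta+\E|v_1|\le11\eta/\delta$. Now take $y=x_i^*\pm3/8$ in \eqref{eq:dev} for $i=2,3$. Using $|y-x_i|\le2$ and $\alpha_2,\alpha_3\le1/2$, we obtain
\[
\tfrac38|\E v_3|-\E[v_2v_3]\le\eta',\qquad \tfrac38|\E v_2|+\E[v_2v_3]\le\eta' .
\]
It follows that $|\E v_2|$, $|\E v_3|$ and $|\E[v_2v_3]|$ are all at most $6\eta'$.

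The law of $(x_2,x_3)$ is an affine function of these three moments, with bounded coefficients, and the moments vanish under $q^*$. Outside an event of $q$-probability at most $c\eta/\delta$, we have $x_1=\sigma$ and all $e_i=0$, and then $(x_2,x_3)$ determines the profile. Thus
\[
\|q-q^*\|_1\le(c_1/\delta)\,\gap_\Hs(\Gamma,q)\le(c_1/\delta)\,\gap_\CE(\Gamma,q).
\]
This gives $\Hs=\CE=\{q^*\}$ and both bounds.
\end{proof}

\subsection{Product sets do not reveal the sign}

\begin{lemma}\label{lem:disc}
Let $\alpha_1,\alpha_3,s_1,s_3$ be independent and uniform on the intervals in \eqref{eq:types}. For Borel functions $\varphi_1,\varphi_2,\varphi_3:\mathbb R^2\to[0,1]$, put
\[
\Phi(\varepsilon)=\E\big[\varphi_1(\alpha_1,s_1)\,\varphi_3(\alpha_3,s_3)\,\varphi_2(\alpha_1\alpha_3,\ \alpha_1s_3+s_1+\varepsilon)\big].
\]
Then $|\Phi(\delta)-\Phi(-\delta)|\le3072\sqrt\delta$ for $0<\delta\le1/8$.
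\end{lemma}

\begin{proof}
We may set $\varphi_1$ and $\varphi_3$ to zero outside $[\frac14,\frac12]\times[-\frac18,\frac18]$, and $\varphi_2$ to zero outside $[\frac1{16},\frac14]\times[-\frac12,\frac12]$. All three then have $L^2$ norm at most $1$. Define
\[
\hat\varphi_j(\alpha,\xi)=\int\varphi_j(\alpha,s)e^{-2\pi\mathrm i\xi s}\,ds,\qquad n_j(\xi)^2=\int|\hat\varphi_j(\alpha,\xi)|^2\,d\alpha .
\]
By Plancherel's theorem, $\int n_j(\xi)^2\,d\xi\le1$.

Fix $\alpha_1$ and $\alpha_3$. The function $\psi(y)=\int\varphi_3(\alpha_3,s)\,\varphi_1(\alpha_1,y-\alpha_1s)\,ds$ is bounded and compactly supported. Its Fourier transform is $\hat\psi(\xi)=\hat\varphi_3(\alpha_3,\alpha_1\xi)\,\hat\varphi_1(\alpha_1,\xi)$. The integral over $(s_1,s_3)$ of the product that defines $\Phi(\varepsilon)$ equals
\[
\int\psi(y)\,\varphi_2(\alpha_1\alpha_3,y+\varepsilon)\,dy=\int\overline{\hat\psi(\xi)}\;\hat\varphi_2(\alpha_1\alpha_3,\xi)\,e^{2\pi\mathrm i\xi\varepsilon}\,d\xi .
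\]
The four variables have joint density $256$, and $|e^{2\pi\mathrm i\xi\delta}-e^{-2\pi\mathrm i\xi\delta}|\le6\sqrt{|\xi|\delta}$. Hence
\[
|\Phi(\delta)-\Phi(-\delta)|\le1536\sqrt\delta\int|\xi|^{1/2}M(\xi)\,d\xi,
\]
where
\[
M(\xi)=\iint_{[1/4,1/2]^2}|\hat\varphi_3(\alpha_3,\alpha_1\xi)|\,|\hat\varphi_1(\alpha_1,\xi)|\,|\hat\varphi_2(\alpha_1\alpha_3,\xi)|\,d\alpha_1\,d\alpha_3 .
\]

For $\xi\ne0$, the substitution $\zeta=\alpha_1\xi$ gives
\[
\iint|\hat\varphi_3(\alpha_3,\alpha_1\xi)|^2\,d\alpha_1\,d\alpha_3\le\frac1{|\xi|}\int n_3(\zeta)^2\,d\zeta\le\frac1{|\xi|}.
\]
The substitution $\alpha_2=\alpha_1\alpha_3$ for $\alpha_3$, with $\alpha_1\ge1/4$, gives
\[
\iint|\hat\varphi_1(\alpha_1,\xi)|^2\,|\hat\varphi_2(\alpha_1\alpha_3,\xi)|^2\,d\alpha_1\,d\alpha_3\le4\,n_1(\xi)^2n_2(\xi)^2 .
\]
By the Cauchy--Schwarz inequality, $|\xi|^{1/2}M(\xi)\le2n_1(\xi)n_2(\xi)$. A second application shows that the integral of the right-hand side is at most $2$.
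\end{proof}

\subsection{Part (ii)}

Let $\delta=c_1/\kappa$ and
\[
n=\min\Big\{\lfloor T/V\rfloor,\ \Big\lfloor\frac{\log\kappa}{4\log|A|}\Big\rfloor\Big\}.
\]
Since $|A|^n\le\kappa^{1/4}$, we can choose $\kappa_0$ so that $\kappa\ge\kappa_0$ implies $\delta\le1/8$, $n\ge1$ and $3072\sqrt\delta\,|A|^n\le1/2$.

Take $V$ consecutive segments of length $n$, and keep the last game until period $T$. For each segment, draw $\alpha_1,\alpha_3,s_1,s_3,\sigma$ independently and uniformly, and use the game of Lemma~\ref{lem:game}. There are at most $V-1$ changes, and all condition numbers are at most $\kappa$.

Fix a segment. Condition on all seeds, private or shared, and on the games of all other segments. Even with the extra information allowed in the theorem, each player's action in this segment is then a function of her own type and of the earlier profiles in the segment.

Consequently, the types that produce a given history in $A^t$, with $t\le n$, form a product of three Borel sets. By Lemma~\ref{lem:disc}, the probabilities of that history given $\sigma=1$ and given $\sigma=-1$ differ by at most $3072\sqrt\delta$. Summing over histories, in every period of the segment we have
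\[
\big|\Prob(x_1=1\mid\sigma=1)-\Prob(x_1=1\mid\sigma=-1)\big|\le\tfrac12 .
\]
Hence $\Prob(x_1\ne\sigma)\ge1/4$. By Lemma~\ref{lem:game}, the event $x_1\ne\sigma$ is a mistake. The expected number of mistakes is therefore at least $Vn/4\ge c\min\{T,V\log\kappa\}$, and some realization of the sequence attains this bound. \qed

\end{document}
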